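# ESTIMATING A DISTRIBUTION FUNCTION WITH NEARLY GAUSSIAN ERROR

Claude

*Autonomous unpublished manuscript*

The error process of a cdf estimator is compared, in Prokhorov distance on $C[0,1]$, with $\sigma$ times the Brownian bridge. The density ranges over a $\beta$-Hölder ball and has values in $[\frac12,2]$; the estimator has values in $C[0,1]$ and need not be monotone. The minimax distance has exact order $n^{-1/2}\log n$ when $\sigma=1$, and exact order $n^{-1/2}(\log n/n)^{\beta/(2\beta+1)}$ for each fixed $\sigma>1$. Over such a class, therefore, no estimator reaches the efficient limit of the convolution theorem faster than the Komlós–Major–Tusnády rate, while an arbitrarily small loss of efficiency gains a power of $n$.

*AMS subject classifications.* Primary 62G05; Secondary 62E20, 60F17.

*Key words and phrases.* Distribution function, convolution theorem, Prokhorov distance, strong approximation.

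**1. Introduction.** Suppose that $X_1,\dots,X_n$ are independent, with a common continuous cdf $F$ on $[0,1]$. Write $B$ for the standard Brownian bridge and $B_F=B\circ F$. Beran (1977) proved that if a $C[0,1]$-valued estimator $\hat F_n$ is regular, then the limit law of $n^{1/2}(\hat F_n-F)$ is that of $B_F$ plus an independent noise. The noise is absent for the polygonal version $\tilde F_n$ of the sample cdf. One reason he gave for requiring regularity is that the limit law is meant to approximate the actual law. This suggests a question: how accurate can that approximation be made by a suitable choice of estimator, and does the answer depend on whether the noise is present?

For $\tilde F_n$ the accuracy is $n^{-1/2}\log n$, by the theorem of Komlós, Major and Tusnády (1975). It is classical that this order is sharp for the sample cdf. A recent preprint, *The positivity barrier in empirical-to-Gaussian approximation* (2026, Proposition 6.8), shows that the lower bound persists, with exact constant $\frac14$, when the uniform sample cdf is replaced by an arbitrary cdf. The reason is that a monotone function cannot follow the steepest descents of a Brownian path.

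The estimators in Beran's theorem, however, need not be monotone. If $F$ has a smooth density, one may smooth the sample and supply the missing roughness by simulation. Neither discreteness nor positivity is then an obstacle, and the only difficulty left is that $F$ is unknown.

Related questions arise in the comparison of experiments. Nussbaum (1996) approximated density estimation by a white noise model of known variance. Ray and Schmidt-Hieber (2018) found the exact order $n^{(1-2\beta)/(4\beta+2)}$ of that approximation for densities bounded away from zero with smoothness $\frac12<\beta\le1$. Carter (2002) and Ouimet (2021) treated multinomial experiments. The error bounds in these papers are no smaller in order than $n^{-1/2}$, and they do not decide our question.

The theorem in Section 2 answers it for the limits $\sigma B_F$ with fixed $\sigma\ge1$, over Hölder balls of densities with values in $[\frac12,2]$. For $\sigma=1$, the order $n^{-1/2}\log n$ is optimal among all estimators, whatever the Hölder exponent. For $\sigma>1$, the factor $\log n$ is replaced by the minimax rate for estimating the density in the sup-norm.

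**2. The main result.** Fix $\beta>0$ and $L>0$, and let $q$ be the largest integer smaller than $\beta$. Let $\mathscr H$ be the set of Lebesgue densities $f$ on $[0,1]$ such that

$$\tfrac12\le f\le2,\qquad \sup_{x\ne y}\frac{|f^{(q)}(x)-f^{(q)}(y)|}{|x-y|^{\beta-q}}\le L. \tag{2.1}$$

Call $f$ *interior* if all the inequalities in (2.1) are strict. The cdf of $f$ is denoted by $F$, and the sup-norm by $\|\cdot\|$.

Let $\pi$ be the Prokhorov distance between laws on $C[0,1]$. By Strassen (1965), it is the infimum of those $\varepsilon$ for which the two laws have a coupling $(S,S')$ with $P[\|S-S'\|>\varepsilon]\le\varepsilon$.

DEFINITION. An estimator $\hat F$ is a measurable $C[0,1]$-valued function of the sample and of an independent uniform random variable. Put

$$d_n(\hat F,f,\sigma)=\pi\big(\mathscr L_f\{n^{1/2}(\hat F-F)\},\ \mathscr L\{\sigma B_F\}\big),\qquad 
\rho_n(\sigma)=\inf_{\hat F}\sup_{f\in\mathscr H}d_n(\hat F,f,\sigma). \tag{2.2}$$

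For $\sigma\ge1$, the number $\eta=1-\sigma^{-2}$ is the loss of efficiency, measured as a fraction of the sample. Set

$$\delta_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)},\qquad \gamma=\min(\beta,1),\qquad b=\frac17\Big(\gamma-\frac{\beta}{2\beta+1}\Big). \tag{2.3}$$

Here $\delta_n$ is the sup-norm rate of density estimation (Khas'minskii (1978)). Note that $0<7b\le2\beta/(2\beta+1)$.

THEOREM 1. *Fix $\bar\sigma>1$. There are positive constants $c,C,n_0$, depending only on $\beta,L,\bar\sigma$, such that the following hold for $n\ge n_0$ and $1\le\sigma\le\bar\sigma$.*

(a) *If $\eta\le c\delta_n$, and in particular if $\sigma=1$, then*

$$c\,\frac{\log n}{n^{1/2}}\le\rho_n(\sigma)\le C\,\frac{\log n}{n^{1/2}}. \tag{2.4}$$

(b) *If $\eta\ge n^{-b}$, then*

$$c\,\frac{\delta_n}{(\eta n)^{1/2}}\le\rho_n(\sigma)\le C\,\frac{\delta_n}{(\eta n)^{1/2}}. \tag{2.5}$$

*Both upper bounds are attained by nonrandomized estimators.*

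Every fixed $\sigma\ge1$ is covered. For sequences with $c\delta_n<\eta<n^{-b}$, the exact order is not determined here.

To relate this to the convolution theorem, suppose that $\sigma_n\to\sigma$ and $\sup_{f\in\mathscr H}d_n(\hat F_n,f,\sigma_n)\to0$. Then at each interior $f$ the estimator $\hat F_n$ is regular in Beran's sense, with limit $\sigma B_F$. That is, this limit holds under every sequence of Lebesgue densities $f_n$ for which $n^{1/2}(f_n^{1/2}-f^{1/2})$ converges in $L_2$.

Indeed, if $g$ is a polynomial with integral zero, then $f+n^{-1/2}g$ eventually lies in $\mathscr H$, so the limit holds along this sequence. The corresponding $L_2$ limits $g/(2f^{1/2})$ are dense among all possible ones. If two sequences have $L_2$ limits at distance $\varepsilon$, then asymptotically their sample laws differ by $O(\varepsilon)$ in total variation and their centerings $n^{1/2}F_n$ differ by $O(\varepsilon)$ in norm. Regularity follows.

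Beran's theorem therefore excludes $\sigma<1$. For $\sigma>1$, the noise in his representation has the law of $(\sigma^2-1)^{1/2}B_F$. Theorem 1 shows that such noise is useful, even in a vanishing amount. The choice $\eta=n^{-b}$ gives an estimator that is regular and *efficient* at every interior $f$, and whose error law is within $O(n^{-1/2+b/2}\delta_n)$ of a Gaussian law. This is smaller than $n^{-1/2}$ by a power of $n$. The Gaussian law is that of a slightly inflated bridge, and by (a) it cannot be replaced by the law of $B_F$.

The next theorem shows that (a) is not caused by a few exceptional densities, and that (b) needs some restriction on the density.

THEOREM 2. (a) *There is $c=c(\beta,L)>0$ such that, for every sequence of estimators,*

$$\limsup_{n\to\infty}\frac{n^{1/2}}{\log n}\,d_n(\hat F_n,f,1)\ge c$$

*for all $f$ outside a set of first category in the compact metric space $(\mathscr H,\|\cdot\|)$.*

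(b) *If $\mathscr H$ is replaced in (2.2) by the set of all densities on $[0,1]$, the minimax distance has exact order $n^{-1/2}\log n$ for each fixed $\sigma\ge1$.*

In the proofs $n$ is large, and $c,C$ are positive constants that may change from line to line.

**3. The lower bounds.** An estimator cannot separate two densities better than the sample does. The following lemma turns this fact into a bound on $d_n$.

LEMMA 1. *Let $f_0,f_1$ be densities with $K=\int f_1\log(f_1/f_0)<\infty$, and suppose that $d_n(\hat F,f_j,\sigma)<\varepsilon$ for $j=0,1$. Put*

$$G_j=n^{1/2}(F_j-F_0)+\sigma B_{F_j}.$$

*Let $g:C[0,1]\to R$ be Lipschitz with constant $\Lambda$. Suppose that $Eg(G_0)=0$ and that, for some $\tau\ge1$,*

$$Ee^{\tau|g(G_j)|}\le n,\qquad j=0,1. \tag{3.1}$$

*Then*

$$2\Lambda\varepsilon\ge Eg(G_1)-\log Ee^{g(G_0)}-nK-2\varepsilon n^{2/\tau}-2/n. \tag{3.2}$$

PROOF. Let $M=(2/\tau)\log n$, let $\bar g=\max(-M,\min(g,M))$, and let $T=n^{1/2}(\hat F-F_0)$. The entropy inequality of Donsker and Varadhan (1975), a consequence of Jensen's inequality, gives

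$$nK\ge E_{f_1}\bar g(T)-\log E_{f_0}e^{\bar g(T)}.$$

Under $f_j$, we can couple $T$ with $G_j$ so that $P[\|T-G_j\|>\varepsilon]\le\varepsilon$. By (3.1), both $E(g(G_1)-M)^+$ and $P[g(G_0)<-M]$ are at most $ne^{-\tau M}=1/n$. Hence

$$E_{f_1}\bar g(T)\ge Eg(G_1)-1/n-\Lambda\varepsilon-2M\varepsilon,$$

$$E_{f_0}e^{\bar g(T)}\le e^{\Lambda\varepsilon}\big(Ee^{g(G_0)}+1/n+\varepsilon e^M\big).$$

Since $Ee^{g(G_0)}\ge1$ and $2M\le e^M=n^{2/\tau}$, (3.2) follows. ∎

PROOF OF THE LOWER BOUNDS IN THEOREM 1. Fix an infinitely differentiable $\psi$, supported in $(0,1)$ and equal to a constant $\psi_0>0$ on an interval $J$, such that

$$\textstyle\int\psi=0,\qquad\int\psi^2=1,\qquad\int\psi^3>0.$$

For a small constant $\kappa>0$, put

$$\ell=(\log n/n)^{1/(2\beta+1)},\qquad a=\kappa\delta_n=\kappa\ell^\beta,\qquad z=a(n\ell)^{1/2}=\kappa(\log n)^{1/2}.$$

The densities $f_0=1$ and $f_1(x)=1+a\psi(x/\ell)$ belong to $\mathscr H$. The expansion $(1+u)\log(1+u)=u+u^2/2-u^3/6+O(u^4)$ gives

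$$nK\le z^2/2-c_1az^2,\qquad c_1=\tfrac1{12}\textstyle\int\psi^3. \tag{3.3}$$

Let $\hat F$ be any estimator and let $\varepsilon>\max_jd_n(\hat F,f_j,\sigma)$. We may assume that $\varepsilon\le n^{-1/2}\log n$, since otherwise $\varepsilon$ exceeds both lower bounds. Take $\tau=8(2\beta+1)$. Because $\delta_n\ge n^{-1/2+4/\tau}$, the last two terms of (3.2) are then $o(\delta_n)$.

The linear functional

$$U(y)=-\ell^{-3/2}\int_0^1\psi'(x/\ell)\,y(x)\,dx$$

has Lipschitz constant at most $C\ell^{-1/2}$. Integration by parts shows that $U(G_0)$ is $N(0,\sigma^2)$, and that $U(G_1)$ is normal with mean $z$ and variance at most $2\sigma^2$.

(a) Take $g=zU/\sigma^2$. Then $Ee^{\tau|g(G_j)|}\le2e^{Cz^2}$ with $C$ independent of $\kappa$, so (3.1) holds if $\kappa$ is small. Also

$$Eg(G_1)-\log Ee^{g(G_0)}=(1-\eta)z^2/2.$$

If $\eta\le c_1a$, then (3.2) and (3.3) yield

$$Cz\ell^{-1/2}\varepsilon\ge c_1az^2/2-o(\delta_n).$$

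Thus

$$\varepsilon\ge c\,az\ell^{1/2}=c\kappa^2n^{-1/2}\log n. \tag{3.4}$$

(b) Now $\eta\ge\delta_n$, and we use also the information carried by the roughness of the path. Divide the interval $\ell J$ into $k$ intervals $[x_{i-1},x_i]$ of equal length $h$, and put

$$\Delta_i(y)=\frac{2y(x_i-h/2)-y(x_{i-1})-y(x_i)}{\sigma h^{1/2}},\qquad 
V(y)=k^{-1/2}\sum_{i=1}^k\big(|\Delta_i(y)|-\mu\big),$$

where $\mu$ is the mean absolute value of a standard normal variable. The Lipschitz constant of $V$ is at most $Ck\ell^{-1/2}$.

Since $\psi$ is constant on $J$, the $\Delta_i(G_0)$ are independent $N(0,1)$ variables, independent of $U(G_0)$, and the $\Delta_i(G_1)$ are independent $N(0,1+a\psi_0)$ variables. Hence $EV(G_0)=0$, while

$$w=EV(G_1)=\mu k^{1/2}\big[(1+a\psi_0)^{1/2}-1\big]$$

satisfies $c_2ka^2\le w^2\le Cka^2$, with constants depending only on $\psi$. As a function of the Euclidean vector $(\Delta_i)$, $V$ has Lipschitz constant one. The Gaussian concentration inequality therefore gives, for real $t$,

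$$Ee^{tV(G_0)}\le e^{t^2/2},\qquad Ee^{t(V(G_1)-w)}\le e^{t^2}. \tag{3.5}$$

Choose $k=\lceil3\eta n\ell/c_2\rceil$. Because $\eta^2n\ell\ge\delta_n^2n\ell=\log n$, we have $k\le C\eta n\ell$ and $3\eta z^2\le w^2\le C\eta z^2$.

Take $g=zU/\sigma^2+wV$. By (3.5) and the Cauchy–Schwarz inequality, again $Ee^{\tau|g(G_j)|}\le2e^{Cz^2}$, so (3.1) holds for small $\kappa$. By independence, (3.3) and (3.5),

$$Eg(G_1)-\log Ee^{g(G_0)}-nK\ge(w^2-\eta z^2)/2\ge\eta z^2.$$

Finally, since $\eta^{3/2}n\ell\ge1$,

$$\Lambda\le C\ell^{-1/2}(z+wk)\le C\eta^{3/2}zn\ell^{1/2}.$$

Thus (3.2) gives

$$\varepsilon\ge\frac{cz}{\eta^{1/2}n\ell^{1/2}}=\frac{c\kappa\delta_n}{(\eta n)^{1/2}}.\qquad∎$$

PROOF OF THEOREM 2. (a) Define $\ell,a,f_0,f_1$ as above, but with $\beta+1$ in place of $\beta$. By (3.4), there is $c>0$ such that for all large $n$ every estimator satisfies

$$\max_{j=0,1}d_n(\hat F,f_j,1)\ge2cn^{-1/2}\log n. \tag{3.6}$$

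Let $f$ be interior, and let $f^*_n=f\cdot(f_1\circ F)$ be the density of $F_1\circ F$. The function $a\psi(F/\ell)$ and its first $q+1$ derivatives are uniformly $O(a\ell^{-q-1})=O(\ell^{\beta-q})=o(1)$. Hence $f_n^*\to f$ in the $\beta$-Hölder norm, and $f_n^*\in\mathscr H$ eventually.

Transform the observations by $F$, and the paths by the isometry $y\mapsto y\circ F^{-1}$. This turns the pair $(f,f_n^*)$ into $(f_0,f_1)$, so (3.6) holds for $(f,f_n^*)$ as well.

Interior densities are dense in $\mathscr H$, as mixing with the uniform density shows. Consequently each set

$$\{f\in\mathscr H:\ d_n(\hat F_n,f,1)\le cn^{-1/2}\log n\ \text{ for all }n\ge N\}$$

contains no ball of $\mathscr H$. Each is also closed, because for fixed $n$ the law of $\hat F_n$ is continuous in $f$ in total variation, and $F$ and $B_F$ are continuous in $f$ in norm. Their union over $N$ is the required set of first category.

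(b) Let $f_0,f_1$ be constant on each half of $[0,1]$ and give masses $s$ and $As$ to $[0,\frac12]$. Here $s=\kappa\log n/n$, and the constant $A>1$ is so large that

$$(A-1)^2/(2\sigma^2)\ge A\log A+1.$$

Take $g(y)=(A-1)\sigma^{-2}n^{1/2}y(\frac12)$ and $\tau=8$. The variables $g(G_j)$ are normal with means and variances $O(ns)$, so (3.1) holds for small $\kappa$. Since $K\le As\log A$,

$$Eg(G_1)-\log Ee^{g(G_0)}-nK\ge ns.$$

For $\varepsilon\le n^{-1/2}\log n$, Lemma 1 gives $Cn^{1/2}\varepsilon\ge\kappa\log n-o(1)$. The matching upper bound is proved at the start of the next section. ∎

**4. The upper bounds.** Let $\tilde F_n$ be the polygon through $(0,0)$, $(1,1)$ and the points $(X_{(i)},i/(n+1))$. It is within $1/n$ of the sample cdf. By Komlós, Major and Tusnády (1975), for every continuous $F$ there is a coupling such that

$$P\big[\|n^{1/2}(\tilde F_n-F)-B_F\|>n^{-1/2}(C\log n+x)\big]\le Ce^{-cx},\qquad x\ge0,$$

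with absolute constants. Apply this to the first $n'=\lfloor n/\sigma^2\rfloor$ observations. Since $(n/n')^{1/2}=\sigma+O(1/n)$, we obtain the upper bounds in Theorems 1(a) and 2(b).

The estimator for (2.5) is built in two parts. Its error is first made Gaussian on a fine grid, and the gaps are then filled with bridges whose variances are very nearly correct. We give one lemma for each part; the constants in both are absolute.

LEMMA 2. *For each $0<v\le1$ there is a Markov kernel from $\{0,1,\dots\}$ to $R$ which, for every $\lambda\ge v^{-3}$, carries the Poisson law of mean $\lambda$ to within $C\lambda e^{-cv^3\lambda}$ of $N(\lambda,(1+v)\lambda)$ in total variation.*

PROOF. Let $u(\zeta)=1+\zeta+(1+v)\zeta^2/2$ and $\chi=\log u$. On $|\zeta|\le\frac12$, the function $\chi$ is analytic and $|\chi'''|\le C$. Also $\chi(0)=0$ and $\chi''(0)=v$.

Choose $r=c_0v$, with $c_0$ a small absolute constant, so that $|\chi''-v|\le v/2$ on the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le r$. As $\chi$ is real on the real axis, Taylor's formula gives on this square

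$$\operatorname{Re}\chi(x+it)\le\chi(x)-vt^2/4. \tag{4.1}$$

We claim that for all integers $k\ge0$ and real $y$,

$$I_k(y)=\int_{-r}^ru(it)^ke^{-ity}\,dt\ge-Ce^{-cv^3k}. \tag{4.2}$$

The integral is real and at most $2r$ in modulus, so we may assume that $v^3k$ is large. Let $h(\zeta)=\chi(\zeta)-\zeta y/k$, and let $s$ minimize the convex function $h$ on $[-r,r]$. Then $h\le0$ between $0$ and $s$. Cauchy's theorem and (4.1) give

$$I_k(y)=\int_{-r}^re^{kh(s+it)}\,dt+O(e^{-kvr^2/4}), \tag{4.3}$$

and the new integral is again real.

If $|s|=r$, then $h''\ge v/2$ implies $h(s)\le-vr^2/4$, so this integral is also $O(e^{-kvr^2/4})$. If $|s|<r$, then $h'(s)=0$, and (4.1) gives

$$\big|e^{k[h(s+it)-h(s)]}-e^{-k\chi''(s)t^2/2}\big|\le Ck|t|^3e^{-kvt^2/4}.$$

The right side has integral at most $C(kv)^{-1/2}(kv^3)^{-1/2}$, whereas $\int_{-r}^re^{-k\chi''(s)t^2/2}dt\ge c(kv)^{-1/2}$. The integral in (4.3) is therefore positive. This proves (4.2).

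Fix a smooth even function $\omega$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Define

$$g_k(y)=\frac1{2\pi}\int\omega(t/r)\,u(it)^ke^{-ity}\,dt.$$

By (4.1) and (4.2), $g_k\ge-Ce^{-cv^3k}$. Two integrations by parts give $|g_k(y)|\le C(k+1/v)^2/y^2$, and Fourier inversion gives $\int g_k=1$. The identity

$$\int\min(A^2,D^2/y^2)\,dy=4AD,\qquad A,D>0, \tag{4.4}$$

now yields $\int g_k^-\le C(k+1/v)e^{-cv^3k}$.

Let the kernel have density $g_k^+/\int g_k^+$. Its $L_1$ distance from $g_k$ is $2\int g_k^-$. If $N$ is Poisson with mean $\lambda$, the output density is therefore within $C\lambda e^{-cv^3\lambda}$ of $Eg_N$ in $L_1$.

Finally,

$$Eu(it)^N=\exp[i\lambda t-(1+v)\lambda t^2/2]$$

is the characteristic function of the desired normal density $\phi$. Hence $|Eg_N(y)-\phi(y)|\le Ce^{-\lambda r^2/8}$. This difference is also at most $C\lambda^2/y^2$, and a second use of (4.4) finishes the proof. ∎

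Multiplying a simulated bridge by an estimated standard deviation leaves an error of the order of the estimation error. The next lemma reduces the first-order part of this error by a factor $t^{-1/2}$, where $t$ measures the amount of fresh data.

LEMMA 3. *Let $\hat\theta\in[\frac12,2]$ and $t\ge240$ be given, and let a Poisson process of unknown rate $\theta\in[\frac12,2]$ be observed on $[0,t]$. There is a randomized statistic $\hat R$ with values in $C[0,1]$, vanishing at $0$ and $1$, which can be coupled with a standard Brownian bridge $R$ so that for all $x>0$*

$$P\big[\|\hat R-\theta^{1/2}R\|>C|\hat\theta-\theta|t^{-1/2}+C|\hat\theta-\theta|^2x^{1/2}\big]\le e^{-t/80}+te^{-x}. \tag{4.5}$$

PROOF. Suppose first that the process is available on $[0,\infty)$, and put $r=\theta/\hat\theta\le4$. Given an exponential variable $T$ of mean $\mu$, count the points in the next unused stretch of length $T/\hat\theta$. The count $N$ is geometric on $\{0,1,\dots\}$ with mean $r\mu$. The sum of $1+N$ fresh standard exponential variables is therefore exponential with mean $1+r\mu$.

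Start with a standard exponential $T_0$ and do this twice, obtaining exponential variables $T_1$ and $T_2$ of means $1+r$ and $1+r+r^2$. We refer to this procedure as a *call*. Its output $\hat\theta T_2/3$ is exponential with mean

$$\theta^*=\theta+(\theta-\hat\theta)^2/(3\hat\theta). \tag{4.6}$$

A call uses a stretch of length $D=(T_0+T_1)/\hat\theta$, and

$$Ee^{D/40}\le\big(Ee^{T_0/10}\,Ee^{T_1/10}\big)^{1/2}\le2. \tag{4.7}$$

Successive calls are independent and identically distributed.

Let $j_0$ be the largest integer with $2^{j_0}\le t/240$, and put $u_j=2(j-j_0)^+$. For $j\ge0$ and $0\le k<2^j$, generate independent standard exponential variables $E_{jk}$ and uniform angles $\vartheta_{jk}$. Make one call for each index with $E_{jk}>u_j$, and write its output as $\theta^*E'_{jk}$. The number $N^*$ of calls is a sum of independent indicators, and

$$EN^*=\sum_j2^je^{-u_j}\le3\cdot2^{j_0}\le t/80.$$

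Define

$$(\hat A_{jk},A_{jk})=\begin{cases}(\hat\theta E_{jk},\ E_{jk})&\text{if }E_{jk}\le u_j,\\ (\hat\theta u_j+\theta^*E'_{jk},\ u_j+E'_{jk})&\text{otherwise.}\end{cases}$$

The $\hat A_{jk}$ are observable. By lack of memory, the $A_{jk}$ are independent standard exponential variables, so the $(2A_{jk})^{1/2}\cos\vartheta_{jk}$ are independent standard normal variables. With $\varphi(u)=\max(0,\min(u,1-u))$, Lévy's uniformly convergent series

$$R(u)=\sum_{j,k}2^{-j/2}(2A_{jk})^{1/2}\cos\vartheta_{jk}\ \varphi(2^ju-k)$$

is a standard bridge. Define $\hat R$ by the same series with $\hat A_{jk}$ in place of $A_{jk}$.

Let $E^*$ be the largest of the finitely many $E'_{jk}$. By (4.6) and the triangle inequality in the plane,

$$|\hat A_{jk}^{1/2}-(\theta A_{jk})^{1/2}|\le C|\hat\theta-\theta|u_j^{1/2}+C|\hat\theta-\theta|^2(E^*)^{1/2}.$$

For fixed $j$ the terms of the series do not overlap, and $\sum_j2^{-j/2}u_j^{1/2}\le C2^{-j_0/2}\le Ct^{-1/2}$. So the series for $\hat R$ converges uniformly, and the event in (4.5) can occur only if $E^*>x$. This has probability at most $e^{-x}EN^*\le te^{-x}$.

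By (4.7), the total length $S$ used by the calls satisfies $Ee^{S/40}\le E2^{N^*}\le e^{EN^*}\le e^{t/80}$. Hence $P[S>t]\le e^{-t/80}$. Setting $\hat R=0$ when $S>t$ gives a statistic that uses only $[0,t]$ and satisfies (4.5). ∎

PROOF OF THE UPPER BOUND IN THEOREM 1(b). Call an event *negligible* if its probability is $O(1/n)$, uniformly in $f\in\mathscr H$ and in the permitted $\sigma$. Put

$$v=\eta/5,\qquad n_1=(1-2v)n/2,\qquad m=\lfloor v^3n/\log^2n\rfloor,\qquad t=vn/m.$$

Let $I_i=[(i-1)/m,i/m]$, $p_i=\int_{I_i}f$ and $\theta_i=mp_i\in[\frac12,2]$.

Draw a Poisson number of observations with mean $(1-v)n$. Except on a negligible event, on which we set $\hat F=0$, the observations $X_1,\dots,X_{n-1}$ suffice. By random splitting we may therefore work with three independent Poisson processes $\Pi_1,\Pi_2,\Pi_3$ of intensities $n_1f$, $n_1f$ and $vnf$.

*Step 1: the grid.* Apply Lemma 2 to the counts of $\Pi_1$ and $\Pi_2$ in the cells $I_i$, and divide the outputs by $n_1$. Since $v^3n_1p_i\ge\frac18\log^2n$, the total variation errors add up to $O(1/n)$. Up to a negligible event we thus obtain independent vectors $Y^{(1)},Y^{(2)}$, each with independent $N(p_i,s^2p_i)$ coordinates, where $s^2=(1+v)/n_1$.

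The sum $S_j$ of the coordinates of $Y^{(j)}$ is $N(1,s^2)$. Given $S_j$, the vector $Y^{(j)}$ is $N(S_jp,s^2\Sigma)$, where $\Sigma=\operatorname{diag}(p)-pp'$. Hence, given $(S_1,S_2)$, the vector

$$Y=\alpha Y^{(1)}/S_1+(1-\alpha)Y^{(2)}/S_2$$

is normal with mean $p$ and covariance $Q(\alpha)\Sigma$, where

$$Q(\alpha)=s^2\big[\alpha^2/S_1^2+(1-\alpha)^2/S_2^2\big].$$

Outside a negligible event, $S_1,S_2\ge1-v$. In that case

$$\min_\alpha Q(\alpha)=\frac{s^2}{S_1^2+S_2^2}\le\frac{1+v}{(1-2v)(1-v)^2n}\le\frac1{(1-5v)n}=\frac{\sigma^2}n,$$

and we let $\alpha$ be the larger root of $Q(\alpha)=\sigma^2/n$. Otherwise put $Y=0$. It follows that, outside a negligible event,

$$Y=p+\sigma n^{-1/2}Z, \tag{4.8}$$

where $Z$ is $N(0,\Sigma)$ and is constructed independently of $\Pi_3$.

*Step 2: a preliminary estimate.* Divide $[0,1]$ into $N=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$ equal intervals. Let $\{P_l\}$ consist of the orthonormal Legendre polynomials of degree at most $q$ on these intervals, and put

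$$\hat f=\sum_l\Big(n_1^{-1}\sum_{x\in\Pi_1}P_l(x)\Big)P_l.$$

The bias of $\hat f$ is uniformly at most $CN^{-\beta}$. Each coefficient has variance at most $2/n_1$ and summands bounded by $CN^{1/2}/n_1$. By Bernstein's inequality, outside a negligible event all coefficients are within $C(\log n/n)^{1/2}$ of their means, and then $\|\hat f-f\|\le C\delta_n$.

Let $\hat\theta_i$ be the point of $[\frac12,2]$ nearest to $m\int_{I_i}\hat f$. Outside the same event,

$$\max_i|\hat\theta_i-\theta_i|\le C\delta_n. \tag{4.9}$$

*Step 3: the gaps.* The count of $\Pi_3$ in $I_i$ is Poisson with mean $\theta_it$. Scattering that many points uniformly on $[0,t]$ produces a Poisson process of rate $\theta_i$. Conditionally on everything in Steps 1 and 2, apply Lemma 3 independently in each cell, obtaining pairs $(\hat R_i,R_i)$. The conditional law of the $R_i$ is always that of independent standard bridges, so they are independent of $Z$.

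Take $x=3\log n$ in (4.5). Since $t\ge\log^2n$ and $mt\le n$, (4.9) shows that outside a negligible event

$$\max_i\|\hat R_i-\theta_i^{1/2}R_i\|\le C\delta_nt^{-1/2}+C\delta_n^2(\log n)^{1/2}. \tag{4.10}$$

For $x=(i-1+u)/m$ with $0\le u\le1$, define the estimator $\hat F$ and a comparison process $H$ by

$$\hat F(x)=\sum_{l<i}Y_l+uY_i+\sigma(nm)^{-1/2}\hat R_i(u),\qquad 
H(x)=\sum_{l<i}Z_l+uZ_i+p_i^{1/2}R_i(u).$$

Then $H$ has the law of $B_{\bar F}$, where $\bar F$ is the polygon interpolating $F$ at the points $i/m$. Members of $\mathscr H$ satisfy $|f(x)-f(y)|\le C|x-y|^\gamma$, so $\|\bar F-F\|\le Cm^{-1-\gamma}$. By (4.8) and (4.10), outside a negligible event

$$\|n^{1/2}(\hat F-F)-\sigma H\|\le C\big[n^{1/2}m^{-1-\gamma}+\delta_n(vn)^{-1/2}+\delta_n^2(\log n/m)^{1/2}\big]. \tag{4.11}$$

*Step 4: from $\bar F$ to $F$.* Let $W$ be a Brownian motion independent of $Z$. For $x\in I_i$ put

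$$W_i(x)=\int_{(i-1)/m}^xf^{1/2}\,dW,\qquad a_i(x)=p_i^{-1}\int_{(i-1)/m}^xf.$$

The process given on $I_i$ by

$$\sum_{l<i}Z_l+W_i(x)+a_i(x)\big[Z_i-W_i(i/m)\big]$$

has the law of $B_F$. Replacing $f$ by $\theta_i$ on each $I_i$ gives a version of $B_{\bar F}$.

This replacement changes $a_i$ by at most $Cm^{-\gamma}$, and changes $W_i$ by a Gaussian martingale of total variance at most $Cm^{-1-2\gamma}$. The variables $Z_i$ and $W_i(i/m)$ have variances at most $2/m$. By Gaussian tail bounds and the reflection principle, outside a negligible event the two versions differ in norm by at most $Cm^{-\gamma}(\log n/m)^{1/2}$. As $m\log n\le n$, this is absorbed by the first term in (4.11).

Thus $d_n(\hat F,f,\sigma)$ is at most a constant times the right side of (4.11), plus $C/n$. Now $n/m\le Cn^{3b}\log^2n$, so by (2.3)

$$n^{1/2}m^{-1-\gamma}\le Cn^{-1/2+6b-\gamma}\log^4n=o(n^{-1/2}\delta_n),$$

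$$\delta_n^2(\log n/m)^{1/2}\le Cn^{-1/2}\delta_n^2\,n^{3b/2}\log^{3/2}n=o(n^{-1/2}\delta_n).$$

Also $1/n=o(n^{-1/2}\delta_n)$. The remaining term is of order $\delta_n(\eta n)^{-1/2}$, as required.

It remains to remove the randomization. The observation $X_n$ has not been used. For a positive integer $k$, the fractional part of $kX_n$ has density

$$k^{-1}\sum_{j=0}^{k-1}f\big((j+u)/k\big)=1+O(k^{-\gamma}),\qquad 0\le u<1.$$

With $k\ge n^{1/\gamma}$, this fractional part can replace the auxiliary uniform variable at a cost of $O(1/n)$ in total variation. ∎

Several devices in these proofs have antecedents. The cubic term in (3.3) expresses a constraint that efficiency places on skewness, which is familiar from second-order theory (see Pfanzagl (1985)). Constructing a signed kernel and keeping its positive part, as in Lemma 2, is the method used by Lou, Bresler and Pananjady (2024) for location models. The calls in Lemma 3 are in the spirit of the Bernoulli factories of Keane and O'Brien (1994) and Nacu and Peres (2005). At fine scales they are spent only on the upper tails of the coefficients, which is what keeps a further logarithm out of (2.5).
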